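# Limits of the Weight Conditions for Predictive Control with Long Short-Term Memory Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terzi, Bonassi, Farina and Scattolini showed that Model Predictive Control (MPC) steers a single-layer Long Short-Term Memory (LSTM) network to a constant set point under a weight condition for incremental stability. Let $\tau$ be the memory length allowed by the forget gate. For candidate activations of order one, their condition confines the recurrent matrices of the forget and input gates to norms of order $\tau^{-2}$ and $\tau^{-1}$. This paper determines how far it can be relaxed when plant and model coincide.

For large $\tau$, one-cell examples defeat every controller once the norm of the forget, input, candidate or output matrix is allowed to exceed $2.24$, $2.24$, $1/\tau$ or $4$, respectively. These limits are attained exactly by an entrywise test. In the spectral norm they are attained at every width up to an absolute constant, which is large and not evaluated. The controller attaining them uses a finite-tail terminal cost and small observer gains. With the original quadratic terminal cost, nonnegative terminal weights, a small input penalty and horizons up to $\tau/4$, tracking can already fail at forget weights of order $\tau^{-1}\ln\tau$.

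## I. Introduction

Recurrent networks identified from data are a common choice of prediction model for MPC. LSTM networks [2] are attractive because a forget gate close to one lets them describe slow plants. Closed-loop guarantees are usually obtained by constraining the weights during training, and every unnecessary constraint removes useful models.

Terzi et al. [1] derived a condition for Incremental Input-to-State Stability (δISS) of LSTM networks, and based on it an observer and a stabilizing MPC law. The approach was extended to deep networks in [3] and to offset-free control in [4]. Yoshihara et al. [5] refined the gate bounds while keeping the form of the condition. In all these works, and in the contraction condition of Miller and Hardt [6], the admissible forget-gate matrix shrinks with the square of the memory length. Input-to-state stability conditions [1], [7] avoid this restriction, but give convergence only to the origin, when the candidate receives no input or bias. Unforced networks are also studied in [8].

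This paper asks which restrictions are really needed to track constant set points. The answer is summarized below, where $\kappa=\max_{x\ge0}x\operatorname{sech}^2x\approx0.4477$ and $c>0$ is an absolute constant.

| Admissible norm | forget $U_f$ | input $U_i$ | candidate $U_c$ | output $U_o$ |
|---|---|---|---|---|
| Order in [1], for candidates of order one | $\tau^{-2}$ | $\tau^{-1}$ | $\tau^{-1}$ | $1$ |
| Sufficient at every width (Theorems 1, 3) | $c$ | $c$ | $c/\tau$ | $c$ |
| Limit for any controller, large $\tau$ (Theorem 2) | $1/\kappa$ | $1/\kappa$ | $1/\tau$ | $4$ |

Thus two of the four restrictions are of the right order, while the other two can be relaxed by factors of order $\tau^2$ and $\tau$, and by no more. To our knowledge, no earlier condition covering arbitrary set points is independent of $\tau$ in $U_f$ and $U_i$. The new range contains networks that are not δISS (Proposition 2), and networks on which the controller of [1] stalls at a wrong equilibrium (Theorem 4).

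The main step is a small-gain argument in a discrete $H^{1/2}$ seminorm. In this seminorm the gain of a cell is bounded independently of its memory, although its $\ell^2$ gain is not. Frequency weighting of a small-gain test is classical [9], and Lemma 1 is a discrete form of the Lebedev–Milin and Moser–Trudinger inequalities [10]. The entrywise test uses the interval argument of monotone small-gain theory [11]. Finite-tail terminal costs come from [12], [13]; see also [14]. The gain bound for the cell, Lemma 2, appears to be new.

Section II gives the stability conditions and their limits, Section III treats the controller, and Section IV describes the examples. Section V concludes, and the proofs are in the Appendix.

**Notation and basic definitions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm and its induced norm, $\|v\|_Q^2=v^TQv$, and $\rho$ for the spectral radius. Absolute values, inequalities, scalar functions and the product $\circ$ act entrywise. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

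For a finite interval $I$ of integers, $\langle w\rangle_I$ is the mean of a sequence $w$ over $I$, and its *energy* is
$$E_I(w)=\sum_{s,t\in I,\ s<t}\frac{\|w(t)-w(s)\|^2}{(t-s)^2}.$$
Energy is additive over components, $E_I^{1/2}$ is a seminorm, and $E_I(Uw)\le\|U\|^2E_I(w)$.

Consider a system $\chi^+=\varphi(\chi,u)$ with inputs in $\mathcal U$ and an invariant set $\mathcal X$. The δISS property is defined as in [1]. It implies that every trajectory is Lyapunov stable under its own input.

**Definition 1.** The system is *set-point stable* if, for each constant input $\bar u\in\mathcal U$, there are an equilibrium $\bar\chi\in\mathcal X$ and constants $\mu\ge1$, $\theta\in(0,1)$ such that
$$\|\chi(k)-\bar\chi\|\le\mu\theta^k\|\chi(0)-\bar\chi\|\qquad\text{for all }\chi(0)\in\mathcal X,\ k\ge0.$$
The constants may depend on the system and on $\bar u$.

## II. LSTM networks

### A. State space form

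The network has $n$ cells, state $\chi=(x,\xi)\in\mathbb R^{2n}$ and normalized input $u\in\mathcal U=[-1,1]^{n_u}$. Its equations are
$$x^+=f\circ x+i\circ g,\qquad \xi^+=o\circ\tanh x^+,\qquad y=C\xi+b_y,\tag{1}$$
where
$$f=\sigma(a_f),\quad i=\sigma(a_i),\quad o=\sigma(a_o),\quad g=\tanh a_c,\qquad a_*=W_*u+U_*\xi+b_*,$$
and $\sigma$ is the logistic function.

### B. Bounds on the variables and steady-state map

Following [1], let $\bar\sigma^*=\sigma(\|[W_*\ U_*\ b_*]\|_\infty)$ for $*\in\{f,i,o\}$, and $\bar\sigma^c=\tanh\|[W_c\ U_c\ b_c]\|_\infty$. These numbers bound $f,i,o$ and $|g|$ when $\|\xi\|_\infty\le1$. The *memory* of the network is
$$\tau=1/(1-\bar\sigma^f)\ge2.$$
We work on the invariant set $\mathcal X=[-2\tau,2\tau]^n\times[-1,1]^n$, which contains the one used in [1]. The δISS condition of [1, Proposition 2] can be rearranged as
$$\bar\sigma^o\Big(\tfrac14\tau^2\bar\sigma^i\bar\sigma^c\|U_f\|+\tfrac14\tau\bar\sigma^c\|U_i\|+\tau\bar\sigma^i\|U_c\|\Big)+\tfrac14\tanh(\tau\bar\sigma^i\bar\sigma^c)\|U_o\|<1.\tag{2}$$

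Put $\lambda=1-f$ and $r=(i\circ g)/\lambda$, entrywise. Then
$$x^+=(1-\lambda)\circ x+\lambda\circ r,\qquad \lambda\ge1/\tau,\qquad |r|\le\tau.\tag{3}$$
For constant input, $\lambda$, $r$ and $o$ are functions of $\xi$. The equilibria are the points $(r(\bar\xi),\bar\xi)$ with $\bar\xi$ a fixed point of
$$\Psi(\xi)=o(\xi)\circ\tanh r(\xi).$$
At least one exists, by Brouwer's theorem.

### C. Stability properties and their limits

**Theorem 1.** *There is an absolute constant $K\ge1$ such that, for every width and every memory, network (1) is set-point stable whenever*
$$\eta:=K\bar\sigma^o\big(\|U_f\|+\|U_i\|+\tau\bar\sigma^i\|U_c\|\big)+\tfrac14\|U_o\|<1.\tag{4}$$

The proof gives a very large $K$. Theorem 1 therefore settles the dependence on $\tau$ and $n$, but it is not a numerical test and does not contain (2). The next condition is explicit.

**Proposition 1.** *Network (1) is set-point stable if $\rho(M)<1$, where*
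$$M=\bar\sigma^o\big(\kappa|U_f|+\kappa|U_i|+\tau\bar\sigma^i|U_c|\big)+\tfrac14|U_o|.\tag{5}$$

Since $\rho(|U|)$ can be as large as $\sqrt n\,\|U\|$, Proposition 1 does not imply Theorem 1. None of its four coefficients can be lowered, whatever controller is used.

**Theorem 2.** *Let $\epsilon>0$ and $*\in\{f,i,c,o\}$. For every sufficiently large $\tau$ there is a network with $n=n_u=1$, memory $\tau$ and $W_c\ne0$ such that:*

1. *$U_*$ is the only nonzero recurrent weight, and $M=1+\epsilon$;*
2. *$\mathcal X$ contains two disjoint nonempty compact sets, each invariant under every admissible input.*

*Hence no controller makes any point attractive from all of $\mathcal X$. For $*\ne o$, the value $\bar\sigma^o\in[1/2,1)$ may be prescribed in advance. For $*=c$, so may $\bar\sigma^i$.*

These examples have a small input weight. They limit conditions that, like (4) and (5), involve only the recurrent matrices and the gate bounds. Combining the three results, with $\bar\sigma^o$ close to one in Theorem 2, gives the following.

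**Corollary 1.** *Let $a^\star(\tau)$ be the supremum of the numbers $a$ such that every network with memory $\tau$, $U_i=U_c=U_o=0$ and $\|U_f\|\le a$ is set-point stable. Then*
$$a^\star(\tau)\ge1/K\quad\text{for all }\tau,\qquad\limsup_{\tau\to\infty}a^\star(\tau)\le1/\kappa\approx2.233.$$
*If $\|U_f\|_\infty$ replaces $\|U_f\|$, then $a^\star(\tau)\to1/\kappa$. The same holds with $U_f$ and $U_i$ exchanged.*

No improvement of the δISS analysis can reach this range.

**Proposition 2.** *For every sufficiently large $\tau$ there is a network with $n=n_u=2$, memory $\tau$, $U_i=U_c=U_o=0$ and $\|U_f\|=4000/\tau$ that satisfies (4) and is not δISS.*

**Remark 1.** The ordinary $\ell^2$ small-gain theorem does not give Theorem 1. Take a cell at $x=1$ with $\lambda=ig=1/\tau$, and lower $a_f$ by $\ln(\tau-1)$ for one sample. The state drops to about $1/2$ and needs order $\tau$ samples to recover. The $\ell^2$ gain from $a_f$ to $\tanh x$ is thus at least of order $\sqrt\tau/\ln\tau$.

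## III. Control design

### A. Observer design

The plant is assumed to coincide with (1). The observer is that of [1]: a copy of (1), with state $\hat\chi$, in which $L_*(y-\hat y)$ is added to $a_*$ for $*\in\{f,i,o\}$. We write $\ell=\max_*\|L_*C\|$. In view of Proposition 2, its convergence is established only in closed loop.

### B. Model Predictive Control design

Fix an equilibrium $(\bar u,\bar\chi)$, weights $Q,R\succ0$ and a horizon $N\ge1$. At time $k$ the controller minimizes
$$J=\sum_{j=0}^{N-1}\big(\|\chi_j-\bar\chi\|_Q^2+\|u_j-\bar u\|_R^2\big)+V(\chi_N)\tag{6}$$
over $u_j\in\mathcal U$, subject to $\chi_0=\hat\chi(k)$ and $\chi_{j+1}=\varphi(\chi_j,u_j)$. It applies the first move of any minimizer. With $\bar\varphi=\varphi(\cdot,\bar u)$, the finite-tail terminal cost is
$$V(\chi)=2\sum_{j=0}^{N_t-1}\|\bar\varphi^{\,j}(\chi)-\bar\chi\|_Q^2.\tag{7}$$

**Theorem 3.** *Let (1) be set-point stable, for instance by (4) or (5). For every sufficiently large $N_t$ there is $\ell_0>0$ such that, if $\ell\le\ell_0$, the closed loop with terminal cost (7) converges exponentially to $(\chi,\hat\chi)=(\bar\chi,\bar\chi)$. More precisely, the bound of Definition 1 holds on $\mathcal X\times\mathcal X$. The required $N_t$ and $\ell_0$ may depend on the network, the set point and the tuning.*

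### C. Limits of the quadratic terminal cost

The terminal cost in [1] is
$$V(\chi)=\|\Delta\|_P^2,\qquad\Delta=\big(\|x-\bar x\|,\ \|\xi-\bar\xi\|\big)^T.\tag{8}$$
It tolerates forget weights of order $1/\tau$ at every horizon.

**Proposition 3.** *Let $\alpha=2\bar\sigma^i\bar\sigma^c\|U_f\|+\frac14\bar\sigma^c\|U_i\|+\bar\sigma^i\|U_c\|$. If $\|U_f\|_\infty\le\frac12$ and $\tau\bar\sigma^o\alpha+\frac14\|U_o\|<1$, the conclusion of Theorem 3 holds with (8), for some $P\succeq\|Q\|I$ with nonnegative entries.*

Up to a logarithm, this is as far as (8) can go with arbitrary tuning.

**Theorem 4.** *For every sufficiently large $\tau$ there is a network with $n=3$, $n_u=1$, memory $\tau$,*
$$U_i=U_c=U_o=0,\qquad\|U_f\|\le550\,\tau^{-1}\ln\tau,$$
*and the following property. Take $\bar u=0$, $Q=I$, $0<R\le1/\tau$, any $N\le\tau/4$, any $P\succeq I$ with $P_{12}\ge0$, and any observer gains. Then the closed loop with terminal cost (8) has an equilibrium different from the set point.*

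This network satisfies (4), so it would reach the set point under the constant input $\bar u$. The sign condition on $P$ holds whenever $P-A^TPA$ is a positive multiple of $I$ for a nonnegative Schur matrix $A$.

## IV. Illustrative examples

Parameters that are not mentioned are zero, and $C$ plays no role.

### A. Bistable cells

Let $x_0\approx0.7717$ maximize $x\operatorname{sech}^2x$. In each case, take $U_*>0$ with $M=1+\epsilon$. Take $b_f=\ln(\tau-1)-U_f$, so that the memory is $\tau$. For $*\ne o$, keep $o$ constant and equal to $\bar\sigma^o$. With $W_c=0$ for the moment, choose the remaining biases as follows.

| Case | Point $\xi_0$ | Choice of biases | $\Psi'(\xi_0)/(1+\epsilon)$ |
|---|---|---|---|
| $f$ | $\bar\sigma^o\tanh x_0$ | $i=\frac12$, $g=2x_0\lambda(\xi_0)$ | $1-\lambda(\xi_0)$ |
| $i$ | $\bar\sigma^o\tanh x_0$ | $g=\frac12$, $i(\xi_0)=2x_0/\tau$ | $1-2x_0/\tau$ |
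| $c$ | $0$ | $i=\bar\sigma^i$, $b_c=0$ | $1$ |
| $o$ | $\frac12\tanh\frac\tau4$ | $i=g=\frac12$, $o(\xi_0)=\frac12$ | $\tanh\frac\tau4$ |

These choices are feasible for large $\tau$. In each case $\Psi(\xi_0)=\xi_0$, and the last column tends to one as $\tau\to\infty$.

### B. A network that traps the quadratic terminal cost

Set
$$\delta=48\tau^{-1}\ln\tau,\qquad w=\operatorname{artanh}\delta,\qquad a=8\delta,$$
and let all output gates equal $1/2$. The three cells are
$$\begin{aligned}f_1&=1-1/\tau,& i_1&=1/16,& g_1&=\tanh(wu),\\ f_2=f_3&=\sigma\big(\ln(\tau-1)-a+a\xi_1\big),& i_2=i_3&=\sigma(-2wu),& g_2&=1/2,\quad g_3=2/\tau.\end{aligned}\tag{9}$$
The memory is $\tau$, and $\|U_f\|=\sqrt2\,a\le550\,\tau^{-1}\ln\tau$.

At the equilibrium for $u=1$, the first cell is saturated. Lowering the input then moves the other two cells away from their targets for at least $\tau/4$ samples.

### C. Size of the improvement

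The pH model of [1] has $\bar\sigma^f=0.82$, $\bar\sigma^i=0.51$, $\bar\sigma^c=0.93$ and $\bar\sigma^o=0.61$. The coefficient of $\|U_f\|$ in (2) is then about $2.23$, while that of $|U_f|$ in (5) is about $0.27$. If $\bar\sigma^f$ is raised to $0.99$, the former becomes about $723$ and the latter does not change.

## V. Conclusion

For nominal tracking of constant set points, the largest admissible spectral norms of the four recurrent matrices have been determined up to an absolute factor. For large memory, the limits of the entrywise test have been determined exactly. Long memory constrains only the candidate matrix, but exploiting this with arbitrary horizons requires a terminal cost other than (8).

It remains open whether the spectral-norm threshold in Corollary 1 also tends to $1/\kappa$. Plant-model mismatch and large observer gains have not been treated.

## VI. Appendix

In the stability proofs the input is constant. For $d\in\mathbb C^n$, define
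$$\Gamma(d)=\bar\sigma^o\big(\kappa|U_fd|+\kappa|U_id|+\tau\bar\sigma^i|U_cd|\big)+\tfrac14|U_od|.$$
Then $\Gamma(d)\le M|d|$ and $\|\Gamma(d)\|\le\eta\|d\|$.

**Property 1.** On $[-1,1]^n$, differentiation gives
$$|r'(\xi)d|\le|r|\circ(|U_fd|+|U_id|)+\tau\bar\sigma^i|U_cd|.\tag{10}$$
Let $d=\xi_1-\xi_2$, and let $[F]=|F(\xi_1)-F(\xi_2)|$. Integration along the segment gives
$$\begin{aligned}[\tanh r]&\le\kappa|U_fd|+\kappa|U_id|+\tau\bar\sigma^i|U_cd|,\\ [\operatorname{arsinh}r]&\le|U_fd|+|U_id|+\tau\bar\sigma^i|U_cd|,\end{aligned}$$
as well as $[\ln\lambda]\le|U_fd|$, $[o]\le\frac14|U_od|$ and $[\Psi]\le\Gamma(d)$.

**Lemma 1.** *Every real sequence $w$ on a finite interval $I$ satisfies*
$$\big\langle e^{w-\langle w\rangle_I}\big\rangle_I\le e^{E_I(w)/2}.$$

*Proof.* We use induction on $|I|$, the case $|I|=1$ being trivial. Split $I$ into intervals $I',I''$ whose sizes differ by at most one, so that $|I'||I''|\ge(|I|-1)^2/4$. Let $D=\langle w\rangle_{I'}-\langle w\rangle_{I''}$. Then
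$$D^2\le\frac1{|I'||I''|}\sum_{s\in I',\,t\in I''}|w(s)-w(t)|^2\le4\big(E_I(w)-E_{I'}(w)-E_{I''}(w)\big).$$
By Hoeffding's lemma [15], a centered random variable $Z$ with values in an interval of length $|D|$ has $\mathbb Ee^Z\le e^{D^2/8}$. Apply this to the two means, centered and weighted by the sizes of the halves, and apply the induction hypothesis on each half. The resulting bound is $\exp\big(D^2/8+E_{I'}(w)/2+E_{I''}(w)/2\big)\le e^{E_I(w)/2}$. ∎

Applying Lemma 1 to $\pm\vartheta w$, with $\vartheta>0$, and using Jensen's inequality, we obtain
$$\langle e^{\vartheta w}\rangle\le\langle e^w\rangle^\vartheta e^{\vartheta^2E(w)/2},\qquad\langle e^{\vartheta|w-\langle w\rangle|}\rangle\le2e^{\vartheta^2E(w)/2},\qquad\langle|w-\langle w\rangle|^4\rangle\lesssim E(w)^2.\tag{11}$$
The third bound follows from the second with $\vartheta=E(w)^{-1/2}$.

**Lemma 2 (gain of a cell).** *Let real sequences satisfy*
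$$x(t+1)=(1-\lambda(t))x(t)+\lambda(t)r(t),\qquad0<\lambda<1,\qquad|\lambda r|\le1.$$
*Put $p=\operatorname{arsinh}x$, $q=\operatorname{arsinh}r$ and $z=\tanh x$. Let $I$ be a finite interval on which $|p|,|q|\le Y$ and $\sum_I\lambda\ge1$. Then, for an absolute constant $K_0$,*
$$E_I(z)\le K_0\big(E_I(\ln\lambda)+E_I(q)+Y\big).$$

*Proof.* We cut time into blocks on which the cell performs one unit of relaxation, and charge the energy of $z$ to these blocks.

*Step 1: one time step.* Define the rate and the truncated lag by
$$\nu=\lambda\Big(1+\frac{\cosh q}{\cosh p}\Big),\qquad\omega=\min(1,|q-p|).$$
Then $\lambda\le\nu\le3$, and
$$x^+-x=\nu\cosh p\,\tanh\frac{q-p}2,\qquad\frac\omega3\le\Big|\tanh\frac{q-p}2\Big|\le\omega.$$
Since $x^+$ lies between $x$ and $r$, we can write $p^+=p+\alpha(q-p)$ with $\alpha\in[0,1]$, taking $\alpha=0$ if $p=q$.

From $|x^+|\le|x|+1$ we get $\cosh p^+\le2\cosh p$, and hence
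$$|p^+-p|\ge\nu\omega/6.\tag{12}$$
If $\lambda\le1/2$, every $x'$ between $x$ and $x^+$ has $|x'|\ge|x|/2-1$, so $\cosh p\le4\sqrt{1+x'^2}$. Therefore
$$|p^+-p|\le4\nu\omega\qquad\text{if }\lambda\le1/2.\tag{13}$$
The function $p\mapsto\tanh\sinh p$ is 1-Lipschitz and bounded by one. Using (13) when $\lambda\le1/2$, and $\nu>1/2$ otherwise, we obtain in all cases
$$\alpha\le4\nu,\qquad|z^+-z|\le4\nu\omega.\tag{14}$$

For any real $q_0$,
$$|p^+-q_0|\le(1-\alpha)|p-q_0|+\alpha|q-q_0|\le|p-q_0|-\alpha|q-p|+2\alpha|q-q_0|.$$
Now use (12), (14) and $\omega\ge\min(1,|p-q_0|)-|q-q_0|$. This gives
$$|p^+-q_0|\le|p-q_0|-\frac\nu6\min(1,|p-q_0|)+9\nu|q-q_0|.\tag{15}$$

*Step 2: blocks.* Partition $I$ into consecutive intervals $B_1,\dots,B_m$ with $1\le\sum_{B_j}\nu\le5$. To do so, close a block as soon as its sum reaches one, and attach any remainder to the last block. With $B_0=B_{m+1}=\emptyset$, set
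$$I_j=B_{j-1}\cup B_j\cup B_{j+1},\qquad E_j=E_{I_j}(\ln\lambda)+E_{I_j}(q).$$
Then $\sum_jE_j\le3\big(E_I(\ln\lambda)+E_I(q)\big)$.

For fixed $j$, means are taken over $I_j$. Let $h=|I_j|\nu$ and $H_j=\langle h^4\rangle$. We have $1\le\langle h\rangle\le15$, so $H_j\ge1$. We claim that
$$\ln H_j\lesssim1+E_j.\tag{16}$$

Suppose first that $\lambda\le1/2$ throughout $I_j$. By (13), $p$ stays within $60$ of its first value $p_0$ on $I_j$. Thus $\nu$ is within a factor $e^{60}$ of $\tilde\nu=\lambda(1+\cosh q/\cosh p_0)$. The logarithm of the second factor is 1-Lipschitz in $q$, so $E_{I_j}(\ln\tilde\nu)\le2E_j$. By (11), $\langle\tilde\nu^4\rangle\le\langle\tilde\nu\rangle^4e^{16E_j}$, which proves (16).

Otherwise $\lambda>1/2$ somewhere in $I_j$, and (11) gives
$$\frac1{4|I_j|}\le\langle\lambda^2\rangle\le\langle\lambda\rangle^2e^{2E_j}\le\frac{225}{|I_j|^2}e^{2E_j}.$$
Hence $|I_j|\le900e^{2E_j}$, and (16) follows from $h\le3|I_j|$.

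Two consequences will be used. First, for each block $B\subset I_j$, Hölder's inequality gives $1\le\langle h\mathbf 1_B\rangle\le H_j^{1/4}(|B|/|I_j|)^{3/4}$. Thus
$$|B|\ge|I_j|/H_j.\tag{17}$$
Second, let $q_j=\langle q\rangle$ and $\gamma_j=\sum_{I_j}\nu|q-q_j|$. For every $\vartheta>0$, Jensen's inequality with weights proportional to $\nu$, the Cauchy–Schwarz inequality and (11) give
$$e^{\vartheta\gamma_j/15}\le\langle he^{\vartheta|q-q_j|}\rangle\le\sqrt2\,H_j^{1/4}e^{\vartheta^2E_j}.$$
Optimizing over $\vartheta$ and using (16), we find
$$\gamma_j^2\lesssim E_j(1+E_j),\qquad\text{hence}\qquad\min(\gamma_j,\gamma_j^2)\lesssim E_j.\tag{18}$$

*Step 3: the lags are summable.* Let $t_j=\min B_j$, $l_j=|p(t_j)-q_j|$ and $\bar l_j=\min(1,l_j)$. Summing (15) with $q_0=q_j$ gives
$$|p(t)-q_j|\le l_j+9\gamma_j\qquad\text{for }t\in D_j:=B_j\cup B_{j+1}.\tag{19}$$
For $j<m$, we also have
$$|p(t_{j+1})-q_j|\le l_j-\bar l_j/12+9\gamma_j.$$
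Indeed, if $|p-q_j|\ge l_j/2$ throughout $B_j$, sum (15) over $B_j$. If not, sum it from a time at which $|p-q_j|<l_j/2$.

Since $B_j\subset I_j\cap I_{j+1}$ and $\sum_{B_j}\nu\ge1$, we have $|q_j-q_{j+1}|\le\gamma_j+\gamma_{j+1}$. Therefore
$$l_{j+1}\le l_j-\bar l_j/12+\beta_j,\qquad\beta_j=10\gamma_j+\gamma_{j+1}.$$

Let $\psi(s)=\int_0^s\min(1,s')\,ds'$. This function is convex and satisfies $\psi(s+b)\le\psi(s)+b\psi'(s)+\psi(b)$ for $s,b\ge0$. Consequently
$$\begin{aligned}\psi(l_{j+1})&\le\psi(l_j)-\tfrac{11}{144}\bar l_j^2+\beta_j\bar l_j+\psi(\beta_j)\\&\le\psi(l_j)-\tfrac5{144}\bar l_j^2+7\min(\beta_j,\beta_j^2),\end{aligned}$$
where we used $\beta_j\bar l_j\le\bar l_j^2/24+6\min(\beta_j,\beta_j^2)$. Sum over $j$, and use (18), $\psi(l_1)\le2Y$ and $\bar l_m^2\le2\psi(l_m)$. With $G_j=E_j+\bar l_j^2$, we obtain
$$\sum_jG_j\lesssim E_I(\ln\lambda)+E_I(q)+Y.\tag{20}$$

By (19), $\omega\le|q-q_j|+\bar l_j+9\gamma_j$ on $D_j$. Thus (11), (16) and (18) give
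$$H_j\lesssim1\quad\text{and}\quad\langle\omega^4\mathbf 1_{D_j}\rangle^{1/2}\lesssim G_j\qquad\text{whenever }E_j\le1.\tag{21}$$

*Step 4: pairs of times in equal or adjacent blocks.* Each such pair lies in some $D_j$. Let $A_j=\sum_{D_j}(4\nu\omega)^2$, and note that $\sum_{D_j}4\nu\omega\le60$. By (14) and Young's convolution inequality,
$$\sum_{t,\,t+d\in D_j}|z(t+d)-z(t)|^2\le\min(d^2A_j,\ 3600\,d).$$
Hence
$$E_{D_j}(z)\le\sum_{d=1}^{|I_j|}\min(A_j,3600/d)\lesssim\ln(1+|I_j|A_j).$$
Moreover,
$$|I_j|A_j=16\langle h^2\omega^2\mathbf 1_{D_j}\rangle\le16H_j^{1/2}\langle\omega^4\mathbf 1_{D_j}\rangle^{1/2}.$$
If $E_j\le1$, use (21). If $E_j>1$, use $\omega\le1$ and (16). In both cases $E_{D_j}(z)\lesssim G_j$.

*Step 5: the remaining pairs.* Since $|z-\tanh r|\le2\omega$,
$$|z(s)-z(t)|^2\le3|q(s)-q(t)|^2+12\omega(s)^2+12\omega(t)^2.$$
These pairs therefore contribute at most $3E_I(q)+12\sum_jF_j$, where
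$$F_j=\sum_{s\in B_j}\omega(s)^2\sum_{t\in I\setminus I_j}(t-s)^{-2}.$$
Let $s$ be the $d$-th point of $B_j$ from the right. Every $t\in I$ to the right of $I_j$ has $t-s\ge|B_{j+1}|+d$. By (17), such $t$ contribute at most $2/(|I_j|/H_j+d)$ to the inner sum. The left side is symmetric. Hence
$$F_j\le4\min\big(\ln(1+H_j),\ H_j\langle\omega^2\mathbf 1_{B_j}\rangle\big).$$
Use the first bound and (16) if $E_j>1$, and the second bound and (21) otherwise. This gives $F_j\lesssim G_j$.

Steps 4 and 5, together with (20), prove the lemma. ∎

**Lemma 3.** *Assume $\eta<1$ or $\rho(M)<1$. If, for each constant input, some equilibrium attracts all of $\mathcal X$, then (1) is set-point stable.*

*Proof.* Suppose that the Jacobian at the equilibrium has an eigenvalue $s$ with $|s|\ge1$ and eigenvector $(d_x,d_\xi)$. Linearizing (3) at $\bar x=r(\bar\xi)$ gives
$$(s-f)\circ d_x=(1-f)\circ r'(\bar\xi)d_\xi,$$
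so $|d_x|\le|r'(\bar\xi)d_\xi|$. The second state equation gives
$$d_\xi=o\circ\operatorname{sech}^2\bar x\circ d_x+s^{-1}\tanh\bar x\circ o'(\bar\xi)d_\xi.$$
By (10), $|d_\xi|\le\Gamma(d_\xi)$. Either hypothesis forces $d_\xi=0$, and then $d_x=0$, a contradiction.

The equilibrium is thus locally exponentially stable. By attractivity and compactness, all trajectories enter a neighborhood of exponential stability within a common time. The Lipschitz continuity of $\varphi$ on $\mathcal X$ covers this initial interval. ∎

**Proof of Theorem 1.** Take $K=\max(1,\sqrt{2K_0})$. Consider a trajectory in $\mathcal X$ and $I=\{0,\dots,T\}$ with $T\ge\tau$. Put
$$\mathcal N=E_I(\xi)^{1/2},\qquad S=\|U_f\|+\|U_i\|+\tau\bar\sigma^i\|U_c\|,\qquad Y=\operatorname{arsinh}(2\tau).$$
By Property 1, the vector sequences $\ln\lambda$ and $\operatorname{arsinh}r$ each have energy at most $S^2\mathcal N^2$. Applying Lemma 2 to every cell and summing,
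$$E_I(\tanh x)^{1/2}\le KS\mathcal N+\sqrt{K_0nY}.$$
For $1\le s<t$,
$$|\xi(t)-\xi(s)|\le\bar\sigma^o|\tanh x(t)-\tanh x(s)|+\tfrac14\big|U_o\big(\xi(t-1)-\xi(s-1)\big)\big|.$$
The pairs with $s=0$ contribute at most $7n$ to $\mathcal N^2$. Therefore
$$\mathcal N\le\eta\,\mathcal N+\sqrt{K_0nY}+\sqrt{7n}.$$
Since $\eta<1$, $\mathcal N$ is bounded independently of $T$. In particular, $\sum_t\|\xi(t+1)-\xi(t)\|^2<\infty$.

It follows that $r(\xi(t+1))-r(\xi(t))\to0$. By (3), the difference $v(t)=x(t)-r(\xi(t))$ satisfies $\|v(t+1)\|\le\bar\sigma^f\|v(t)\|+o(1)$, so it tends to zero. Hence $\xi(t+1)-\Psi(\xi(t))\to0$.

By Property 1, $\Psi$ is a contraction with constant $\eta$. Thus $\xi(t)$ converges to its unique fixed point $\bar\xi$, and $x(t)\to r(\bar\xi)$. Lemma 3 concludes the proof. ∎

**Proof of Proposition 1.** Fix an equilibrium and a trajectory, and let $d=\limsup_t|\xi(t)-\bar\xi|$, entrywise. By (3), each entry of $x$ has all its limit points between the lower and upper limits of the corresponding entry of $r$. Monotonicity of $\tanh$ and Property 1 then give
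$$\limsup_t|\tanh x(t)-\tanh\bar x|\le\big(\kappa|U_f|+\kappa|U_i|+\tau\bar\sigma^i|U_c|\big)d.$$
The second state equation yields $d\le Md$, so $d=0$. Then $x\to\bar x$ by (3), and Lemma 3 applies. ∎

**Proof of Theorem 2.** Take the networks of Section IV-A, with $\tau$ so large that $\Psi'(\xi_0)>1$. There are $\xi_-<\xi_0<\xi_+$ in $(-1,1)$ with $\Psi(\xi_-)<\xi_-$ and $\Psi(\xi_+)>\xi_+$. Now choose $W_c\ne0$ so small that
$$r_+=\min_{u\in\mathcal U}r(\xi_+,u),\qquad r_-=\max_{u\in\mathcal U}r(\xi_-,u)$$
satisfy
$$o(\xi_+)\tanh r_+>\xi_+,\qquad o(\xi_-)\tanh r_-<\xi_-,$$
and that $g$ stays positive in the cases $f,i,o$. This changes neither $\tau$ nor $M$.

For every $u$, both $r$ and $o$ are nondecreasing in $\xi$. Moreover, either $o$ is constant or $r_\pm>0$. Since $x^+$ is a convex combination of $x$ and $r$, the sets
$$\{\chi\in\mathcal X:x\ge r_+,\ \xi\ge\xi_+\},\qquad\{\chi\in\mathcal X:x\le r_-,\ \xi\le\xi_-\}$$
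are invariant under every input. They are nonempty, compact and disjoint. ∎

**Proof of Proposition 2.** Let $a=4000/\tau$ and
$$U_f=a\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad W_c=I.$$
Let both entries of $b_f$ equal $\ln(\tau-1)-a$, and let all other parameters vanish. For large $\tau$, condition (4) holds and $1/\tau\le\lambda\le2/\tau$.

On the invariant surface $\xi=\frac12\tanh x$, the dynamics are $x^+=f\circ x+\frac12\tanh u$. Any sequence in $[0,\tau/16]^2$ whose entries change by at most $1/16$ per step is a trajectory for some admissible input.

Let $T=\lceil\tau\rceil$. Choose the $4T$-periodic trajectory that rests at $(0,\tau/16)$, moves linearly to $(\tau/16,0)$, rests there, and returns, each phase lasting $T$ steps. The Jacobians along it are nonnegative, with diagonal entries at least $1-2/\tau$. Entry $(2,1)$ is at least $a/64$ during the first rest, and so is entry $(1,2)$ during the second. Hence entry $(1,1)$ of the monodromy matrix is at least
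$$(Ta/64)^2(1-2/\tau)^{4T}\longrightarrow62.5^2e^{-8}>1.$$
For large $\tau$ its spectral radius exceeds one. The periodic trajectory is then unstable, which excludes δISS. ∎

**Proof of Theorem 3.** Choose $N_t$ so that $\|\bar\varphi^{N_t}(\chi)-\bar\chi\|_Q^2\le\frac12\|\chi-\bar\chi\|_Q^2$ on $\mathcal X$. Then $V\ge0$, $V(\bar\chi)=0$, $\sqrt V$ is Lipschitz on $\mathcal X$, and
$$V(\bar\varphi(\chi))\le V(\chi)-\|\chi-\bar\chi\|_Q^2.\tag{22}$$
Only these properties are used below.

Let $J^*$ be the optimal value of (6). The function $\sqrt J$ is Lipschitz in $\chi_0$, uniformly in the inputs, so $\sqrt{J^*}$ is Lipschitz. Both $\sqrt V$ and $\sqrt{J^*}$ are therefore bounded above and below by positive multiples of the distance from $\bar\chi$. Also, the applied input satisfies $\|u-\bar u\|_R^2\le J^*(\hat\chi)$. Shifting a minimizer and appending $\bar u$ gives, by (22),
$$J^*(\varphi(\hat\chi,u))\le J^*(\hat\chi)-\|\hat\chi-\bar\chi\|_Q^2.$$

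For small $\ell$, the forget gate of the observer is at most $1-1/(2\tau)$, so $\mathcal X\times\mathcal X$ is invariant. On this set, $\|\hat\chi^+-\varphi(\hat\chi,u)\|$ is at most a constant times $\ell\|\xi-\hat\xi\|$. Thus there are $\vartheta<1$ and $c_1$, independent of $\ell$, such that
$$\begin{bmatrix}\sqrt{V(\chi^+)}\\\sqrt{J^*(\hat\chi^+)}\end{bmatrix}\le\begin{bmatrix}\vartheta&c_1\\c_1\ell&\vartheta+c_1\ell\end{bmatrix}\begin{bmatrix}\sqrt{V(\chi)}\\\sqrt{J^*(\hat\chi)}\end{bmatrix}.$$
This nonnegative matrix is Schur for small $\ell$, which proves the claim. ∎

**Proof of Proposition 3.** Let $u=\bar u$ and $d=\xi-\bar\xi$, so that $|U_fd|\le1$. Using $\bar x=r(\bar\xi)$ and Property 1,
$$\big|(f(\xi)-f(\bar\xi))\circ\bar x\big|\le\bar\sigma^i\bar\sigma^c\,\big|1-\lambda(\xi)/\lambda(\bar\xi)\big|\le2\bar\sigma^i\bar\sigma^c|U_fd|.$$
Bounding the other terms of (1) by their Lipschitz constants gives $\Delta^+\le A\Delta$, where
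$$A=\begin{bmatrix}\bar\sigma^f&\alpha\\\bar\sigma^o\bar\sigma^f&\bar\sigma^o\alpha+\frac14\|U_o\|\end{bmatrix}.$$
The leading principal minors of $I-A$ are $1/\tau$ and $(1-\frac14\|U_o\|)/\tau-\bar\sigma^o\alpha$. Both are positive, so the nonnegative matrix $A$ is Schur.

The matrix $P=\|Q\|\sum_{k\ge0}(A^T)^kA^k$ has nonnegative entries. Hence
$$\|\Delta^+\|_P^2\le\|A\Delta\|_P^2=\|\Delta\|_P^2-\|Q\|\,\|\Delta\|^2.$$
Thus (22) holds, and the proof of Theorem 3 applies. ∎

**Proof of Theorem 4.** Consider network (9), with $\tau$ large throughout. Write
$$s=1-\tanh(wu)/\delta\in[0,2],\qquad X=\delta\tau/16=3\ln\tau.$$
Starting from an equilibrium, we have $x_2=\zeta/4$ and $x_3=\zeta/\tau$ at all times, where
$$x_1^+=(1-1/\tau)x_1+\frac{\delta(1-s)}{16},\qquad\zeta^+=(1-\lambda(\xi_1))\zeta+1-\delta+\delta s,$$
$$1/\lambda(\xi_1)=1+(\tau-1)e^{-a(1-\xi_1)}\in[\tau/2,\tau].$$

The set point has $\bar x_1=0$ and $\bar\zeta=1/\lambda(0)$. The equilibrium $\chi^\dagger$ for $u=1$ has $x_1^\dagger=X$, $\xi_1^\dagger=\frac12\tanh X$ and $\zeta^\dagger=(1-\delta)/\lambda(\xi_1^\dagger)\le\tau$. Hence
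$$\zeta^\dagger-\bar\zeta=(3+o(1))\delta\tau\ge\delta\tau.\tag{23}$$
We show that $u_j\equiv1$ is the unique minimizer of (6) at $\chi^\dagger$.

Take any input sequence, and put $S_k=\sum_{t<k}s(t)$ for $k\le N\le\tau/4$. Then
$$0\le X-x_1(k)\le\delta S_k/16\le X/2.$$
Since $\operatorname{sech}^2(X/2)\le4\tau^{-3}$, it follows that
$$0\le\xi_1^\dagger-\xi_1(k)\le\tau^{-3}\delta S_k/8.$$
The difference $d=\zeta-\zeta^\dagger$ obeys
$$d^+=(1-\lambda)d+\delta s-\big(\lambda-\lambda(\xi_1^\dagger)\big)\zeta^\dagger.$$
As $-2a/\tau\le\lambda'\le0$, the subtracted term at time $t$ lies in $[0,\tau^{-3}\delta S_t]$. Using $(1-2/\tau)^k\ge1/2$, we obtain
$$\delta S_k/4\le d(k)\le\delta S_k.\tag{24}$$

In particular, $x_3(k)\in[0,2]$, where the slope of $\frac12\tanh$ is at least $1/30$. Apply the inequality $v^2-v_0^2\ge2v_0(v-v_0)$ to each entry of $\chi(k)-\bar\chi$, with $v_0$ the corresponding entry of $\chi^\dagger-\bar\chi$. Cells 2 and 3 contribute nonnegative terms. By (23) and (24),
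$$\Delta_1(k)^2-(\Delta_1^\dagger)^2\ge-\frac{\delta^2\tau S_k}{128}+\frac{\delta^2\tau S_k}{32}\ge\frac{\delta^2\tau S_k}{64},$$
$$\Delta_2(k)^2-(\Delta_2^\dagger)^2\ge-\frac{\delta S_k}{8\tau^3}+\frac{\delta^2S_k}{1800\,\tau}\ge0.$$

Compared with $u_j\equiv1$, no state cost decreases. Since $P_{11}\ge1$ and all entries of $P$ are nonnegative, the terminal cost increases by at least
$$\delta^2\tau S_N/64=36\,\tau^{-1}(\ln\tau)^2S_N.$$
On the other hand, $|ds/du|\ge1/2$ gives $1-u^2\le2(1-u)\le4s$. The input cost therefore decreases by at most $4RS_N\le4S_N/\tau$. The total cost is strictly larger unless $S_N=0$.

Thus the controller applies $u=1$ at $\hat\chi=\chi^\dagger$. If also $\chi=\chi^\dagger$, the innovation vanishes for any observer gains, and the closed loop remains at $(\chi^\dagger,\chi^\dagger)\ne(\bar\chi,\bar\chi)$. ∎
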